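# The Metric Entropy of Hybrid Neural Networks: Sharp Bounds and a Crossover for Large Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks on $[0,1]^r$, with $r\ge2$ fixed, that combine logistic neural units and fuzzy product units. There are $q$ units, and the weights obey the restrictions of Wegmann (2000), indexed by $\Delta$. For $\Delta\ge Cq^{1/r}$ and $\varepsilon\le\Delta/(Cq)$, we determine the $\varepsilon$-entropy in the uniform norm up to an additive error $O(q\log\log(q\Delta))$.

Suppose in addition that a fixed positive share of the units is fuzzy, that $\Delta$ is at most polynomial in $q$, and that $q$ is large. Compared with a neural network with equally many units, the hybrid then has larger entropy below an explicit accuracy and smaller entropy above it, outside a polylogarithmic window. For $\Delta\ge q$ this accuracy has order $\Delta q^{-1-1/(2r)}$. A neural network with equally many parameters has the larger entropy throughout the range. These results sharpen and correct Wegmann's two main theorems.

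**Keywords:** neural networks, fuzzy logic systems, metric entropy, optimal design, discrepancy

## 1 Introduction

A modeler who can afford a given number of hidden units has to decide which kind to use. A neural network (NN) applies a sigmoid to a linear combination of the inputs. A fuzzy unit applies a sigmoid to each input and multiplies the results. A neuro fuzzy network (NFN) contains both kinds. Metric entropy measures how many functions such a model can tell apart at a given accuracy. This raises two problems: to calculate the entropy of each model, and to decide which entropy is larger.

Wegmann (2000) addressed both, building on White (1992) and Gottschling (1997). His Theorem 37 states upper and lower entropy bounds. His Theorem 38 asserts that, for large weight bounds, an NFN has larger entropy at every accuracy than an NN with equally many units. The lower bounds, however, count the points of one particular net, which need not be minimal. We shall see that they fail, and that the assertion for every accuracy fails too.

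Later work does not settle the comparison. Shen (2024) improves parameter-counting upper bounds by using permutations of the units. Ou and Bölcskei (2024) determine the entropy of wide, deep ReLU networks up to constant factors. Deng, Shen and Xiong (2026) find the exact power of $1/\varepsilon$ in the covering number of a fixed ReLU architecture, with constants depending on the architecture. Siegel and Xu (2021) and Ma, Siegel and Xu (2022) treat shallow networks of unlimited width. The entropies we must compare are of the same order, so we need the exact coefficients of $\log(1/\varepsilon)$, $\log\Delta$ and $\log q$ simultaneously.

Consider $l$ neural and $m$ fuzzy units, $q=l+m$, with $D$ parameters in total. For $\Delta\ge Cq^{1/r}$ and $\varepsilon\le\Delta/(Cq)$, we prove that the entropy equals

$$
D\log\frac{\Delta}{q\varepsilon}+q\log\frac{\Delta^r}{q}
+l\left[\frac{r-1}{2r}\log q+\frac{r+1}{2}\log\Big(1+\frac q\Delta\Big)\right]+O\big(q\log\log(q\Delta)\big).
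$$

We know of no earlier estimate of this precision, even for $m=0$. A fuzzy unit contributes $r-1$ more parameters to $D$ than a neural unit does, but only neural units contribute the term in square brackets. The crossover occurs where these two effects balance.

Section 2 defines the networks. Section 3 proves the formula, together with coarser estimates outside its range. Section 4 contains the comparison, and Section 5 concludes.

## 2 Neuro Fuzzy Networks

### 2.1 The Function Sets

Fix $r\ge2$. Let $I=[0,1]^r$ and $\Psi(z)=1/(1+e^{-z})$. We write $\|\cdot\|$ for the supremum norm on $I$, $|\cdot|$ for the Euclidean norm, and $\log$ for $\log_2$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $r$. For $x\in I$, put $x'=(x_2,\dots,x_r)$ and $\hat x=(1,x')$.

**Definition 1.** *Let $l,m\ge0$ be integers with $q=l+m\ge1$, and let $\Delta>0$. The set $G(l,m,\Delta)$ consists of the functions*

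$$
g(x)=\beta_0+\sum_{j=1}^{l}\beta_j\Psi\Big(w_{j0}+\sum_{k=1}^r w_{jk}x_k\Big)
+\sum_{j=l+1}^{q}\beta_j\prod_{k=1}^r\Psi(w_{jk0}+w_{jk1}x_k)
$$

*on $I$ with*

$$
\sum_{j=0}^q|\beta_j|\le\Delta,\qquad \sum_{j=1}^q|w_j|_1\le(l+2m)\Delta.
$$

*Here $w_j$ is the vector of all inner weights of unit $j$.*

These are Wegmann's Definitions 35 and 36, with $\beta_0$ included in the restriction as in his proof. Otherwise the sets would be unbounded. The number of parameters is

$$D=1+(r+2)l+(2r+1)m.$$

### 2.2 Entropy and Separation

**Definition 2** (Kolmogorov and Tihomirov, 1959). *The entropy $H_\varepsilon(l,m,\Delta)$ is the logarithm of the least number of sets of diameter at most $2\varepsilon$ that cover $G(l,m,\Delta)$.*

If a subset has $M$ elements at mutual distances greater than $2\varepsilon$, then $H_\varepsilon\ge\log M$.

We usually multiply the functions by $q/\Delta$. These *normalized networks* satisfy $\sum|\beta_j|\le q$, and the accuracy becomes

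$$\eta=q\varepsilon/\Delta.$$

## 3 The Entropy of Hybrid Networks

### 3.1 Tools for Covering

For an integer $J\ge1$, let $X=\{0,2^{-J},\dots,1-2^{-J}\}^r$. Let $\mathcal B_N$ be the absolutely convex hull of the indicators on $X$ of the half-spaces $\{w\ge0\}$, where $w$ is affine and possibly constant. Let $\mathcal B_F$ be the corresponding hull for the orthants $\{x\ge y\}$, $y\in X$. Every neural unit $\Psi(w(x))$ lies in $\mathcal B_N$, because

$$\Psi(w(x))=\int 1_{\{w(x)\ge t\}}\Psi'(t)\,dt.$$

We use the following theorem of Matoušek (1995). *If a set system on $n$ points induces at most $Bk^r$ sets on every subset of $k\ge1$ points, then some colouring by $\pm1$ has sum at most $C(B,r)n^{1/2-1/(2r)}$ in absolute value on every set of the system.*

The next lemma is of a known type. See Matoušek, Welzl and Wernisch (1993) and Ma, Siegel and Xu (2022) for half-spaces, and Blei, Gao and Li (2007) for related $L^2$ estimates for orthants.

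**Lemma 3.** *For $t>0$, the sets $\mathcal B_N$ and $\mathcal B_F$ have $t$-nets in the maximum norm on $X$ whose cardinalities have logarithms at most $CJt^{-2r/(r+1)}$ and $CJ^{2r+1}/t$, respectively.*

**Proof.** For $t\ge1$ the zero function suffices, so let $t<1$.

Consider an average of $n$ half-space indicators, where $n$ is a power of two. To each $x\in X$ associate the set of indices of the half-spaces containing $x$, and add the full index set to this system. Any $k$ half-spaces produce $O(k^r)$ membership patterns, so Matoušek's theorem applies. Recolouring $O(n^{1/2-1/(2r)})$ indices makes the two colour classes equally large. Retaining one class then changes the average by $O(n^{-(r+1)/(2r)})$.

Every convex combination is a limit of such averages. Repeated halving therefore approximates it within $t/2$ by an average of $O(t^{-2r/(r+1)})$ indicators. There are $O(|X|^{r+1})$ distinct indicators on $X$, and every element of $\mathcal B_N$ is a difference of two convex combinations. This gives the first bound.

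An element of $\mathcal B_F$ has the form $x\mapsto\mu\{y\le x\}$, where $\mu$ is a signed measure on $X$ of total variation at most 1. The box $\{y\le x\}$ is a disjoint union of dyadic boxes, at most one of each of the $(J+1)^r$ shapes. Round the mass of every dyadic box towards zero to a multiple of $t/(J+1)^r$. For each shape this gives an integer vector of length at most $|X|$ and $\ell^1$-norm at most $(J+1)^r/t$. There are at most $(2|X|+1)^{(J+1)^r/t}$ such vectors. This gives the second bound. ■

Rounding all inner weights on one grid is wasteful, so we introduce local coordinates.

**Definition 4.** *A chart of size $\lambda\ge1$ is a pair $\chi=(s,n)$ with $s\in\{0,\pm1,\pm2,\pm4,\dots\}$, $n\in\mathbb Z^r$ and $|s|,|n|_\infty\le\lambda$. Put*

$$
z_\chi(x)=sx_1+n\cdot\hat x,\qquad
\phi_\chi(x)=\begin{cases}(z_\chi(x),\hat x),&s\ne0,\\(x_1,\hat x),&s=0,\end{cases}
\qquad v_\chi=c_*e^{-|z_\chi|/4}\phi_\chi,
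$$

*where the constant $c_*\le1$ ensures $|v_\chi|\le1$. For a finite sequence $Y$ in $I$, put*

$$A_\chi(Y)=\mathrm{Id}+\sum_{y\in Y}v_\chi(y)v_\chi(y)^{\mathsf T}.$$

Every affine function $w$ whose coefficients have $\ell^1$-norm at most $\lambda$ can be written in some chart of size $\lambda$ as

$$
w=z_\chi+u\cdot\phi_\chi,\qquad u=(u_0,\dots,u_r)\in[-2,2]^{r+1},\qquad 0\le u_0<1\ \text{ if }s\ne0. \tag{1}
$$

Indeed, if the coefficient of $x_1$ has modulus at least 1, write $w=\sigma(sx_1+p\cdot\hat x)$ with $1\le\sigma<2$, and round $p$ towards zero to get $n$. Otherwise take $s=0$ and round the other coefficients towards zero. The same construction for functions of one variable uses $O(\lambda\log(2\lambda))$ charts.

The sequence $Y$ will record where rounding errors could accumulate. We choose it by the greedy rule for D-optimal designs (Wynn, 1970).

**Lemma 5.** *Let $L=\log(q\Delta)$ with $\Delta\ge2$, and let $\chi_1,\dots,\chi_l$ be charts, $l\le q$. There is a sequence $Y$ in $X$ of length at most $q/L$ such that*

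$$
\gamma_j(x)=\big|A_{\chi_j}(Y)^{-1/2}v_{\chi_j}(x)\big|
\quad\text{satisfies}\quad
\sum_{j=1}^l\gamma_j(x)^2\le CL^2\quad(x\in X).
$$

**Proof.** Let $P(Y)=\sum_j\ln\det A_{\chi_j}(Y)$. Then $0\le P(Y)\le(r+1)q\ln(1+|Y|)$. Since $\gamma_j\le1$, appending $x$ to $Y$ increases $P$ by

$$\sum_j\ln(1+\gamma_j(x)^2)\ge\tfrac12\sum_j\gamma_j(x)^2.$$

Start from the empty sequence and append a point with the largest increase, $\lfloor q/L\rfloor+1$ times. One of the increases is at most $CL^2$. The sequence just before that step has the required property. ■

An individual determinant may be large. The key estimate says that, whatever $Y$ is, the determinants are small on average.

**Lemma 6.** *For every sequence $Y$ in $I$ of length at most $q$,*

$$
\sum_{\chi\text{ of size }\lambda}\sqrt{\det A_\chi(Y)}
\le C\log(2\lambda)\,\lambda^r(1+q/\lambda)^{(r+1)/2}.
$$

**Proof.** Fix $s$. Let $\alpha_n$ be the upper left entry of $A_{(s,n)}(Y)$ and $B_n$ the complementary $r\times r$ block. By positive definiteness, $\det A_{(s,n)}\le\alpha_n\det B_n$.

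We have $\alpha_n\le1+C\sum_y e^{-|z_{(s,n)}(y)|/4}$. Summing first over $n_1$ gives

$$\sum_n\alpha_n\le C\lambda^r(1+q/\lambda).$$

For a subsequence $S$ of $Y$ of length $j\le r$, let $V_S\le C$ be the $j$-dimensional volume of the parallelepiped spanned by the vectors $\hat y$, $y\in S$. Put $V_\emptyset=1$. The Cauchy–Binet formula gives

$$\det B_n\le\sum_S V_S^2\prod_{y\in S}e^{-|sy_1+n\cdot\hat y|/2}.$$

Each product changes by a bounded factor when $n$ moves within a unit cube. If $V_S>0$, its sum over $n$ is therefore at most

$$C\int_{|p|\le C\lambda}\prod_{y\in S}e^{-|sy_1+p\cdot\hat y|/2}\,dp\le C\lambda^{r-j}/V_S.$$

For the last step, use the coordinates $p\cdot\hat y$ on the span of the $\hat y$. Their Jacobian is $V_S$, and the orthogonal complement contributes $C\lambda^{r-j}$. Hence

$$\sum_n\det B_n\le C\sum_{j=0}^r q^j\lambda^{r-j}\le C\lambda^r(1+q/\lambda)^r.$$

Apply the Cauchy–Schwarz inequality to $\sum_n\sqrt{\alpha_n\det B_n}$, and sum over the $O(\log(2\lambda))$ values of $s$. ■

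### 3.2 Tools for Separation

For the lower bound we recover the parameters of a network from linear measurements. The use of almost orthogonal ridge functions follows Makovoz (1996), Candès (1999) and Siegel and Xu (2021). Here they must recover the inner weights as well, and they are used at two scales.

Let $\mathcal V_N$ be the span of the functions $a^{(r+1)}(s)b(x')$, and let $\mathcal V_F$ be the span of the functions $\prod_{k=1}^r a_k'(s_k)$. Here $a,a_k\in C_c^\infty(-1,1)$ and $b\in C_c^\infty((0,1)^{r-1})$.

**Lemma 7.** *Let $F$ be measurable with $|F(t)-F_+1_{\{t>0\}}|\le Be^{-|t|/4}$ for a constant $F_+$, where $|F_+|\le B$. For all $d\in\mathbb R^r$,*

$$
\left|\iint F(s-d\cdot\hat x)a^{(r+1)}(s)b(x')\,ds\,dx'\right|\le C_{a,b}B(1+|d|)^{-r-1}.
$$

**Proof.** The function $F_a(t)=\int F(s)a(s+t)\,ds$ is smooth and bounded by $C_aB$. Since $\int a^{(r+1)}=0$, we also have $|F_a^{(r+1)}(t)|\le C_aBe^{-|t|/4}$. The integral in question equals $\int F_a^{(r+1)}(d\cdot\hat x)b(x')\,dx'$, so we may assume $|d|\ge1$.

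If $|d_k|\ge|d|_\infty/(2r)$ for some $k\ge2$, integrate by parts $r+1$ times in $x_k$. Otherwise $|d\cdot\hat x|\ge|d|_\infty/2$, and the exponential bound applies. ■

We place the two kinds of units in different parts of the cube. Put

$$
P_N=\big[\tfrac14,\tfrac14+\tfrac1{16r}\big]\times\big[0,\tfrac1{16r}\big]^{r-1},\qquad P_F=\big[\tfrac34,\tfrac78\big]^r.
$$

Let $\lambda\ge16$. At a *neural site* $n\in\lambda P_N$, define a unit and a measurement by

$$
U_{n,\theta}(x)=\beta\,\Psi\big(\sigma(\lambda x_1-(n+d)\cdot\hat x)\big),\qquad
\Lambda_nf=\iint f\Big(\frac{s+n\cdot\hat x}{\lambda},x'\Big)\varphi^N(s,x')\,ds\,dx'.
$$

At a *fuzzy site* $n\in\lambda P_F$, define

$$
U_{n,\theta}(x)=\beta\prod_k\Psi\big(\sigma_k(\lambda x_k-n_k-d_k)\big),\qquad
\Lambda_nf=\int f\Big(\frac{n+s}{\lambda}\Big)\varphi^F(s)\,ds.
$$

The parameter $\theta=(\beta,\sigma,d)$ has $r+2$ or $2r+1$ components, respectively. The vectors $\varphi^N$ and $\varphi^F$ have equally many components, taken from $\mathcal V_N$ and $\mathcal V_F$. All measurements annihilate constants. For two sites of the same kind,

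$$\Lambda_nU_{n',\theta}=K(\beta,\sigma,d+n'-n),$$

where the smooth map $K$ depends on the kind but not on $\lambda$. Let $\theta^0$ be the point with $\beta=1/2$, $d=0$ and every component of $\sigma$ equal to 1.

**Lemma 8.** *The test functions can be chosen so that $K'(\theta^0)=\mathrm{Id}$ for both kinds. For $|\beta|\le1$ and all components of $\sigma$ in $[1/2,2]$, we then have*

$$|K(\theta)|+|K'(\theta)|\le C(1+|d|)^{-r-1}. \tag{2}$$

*Moreover,*

$$|\Lambda_nf|\le C\|f\|,\qquad \sum_{n\in\mathbb Z^r\cap\lambda P_N}|\Lambda_nf|^2\le C\lambda\|f\|^2. \tag{3}$$

**Proof.** For the first assertion it suffices to show that the parameter derivatives of a unit at $\theta^0$ are linearly independent as functionals on the test space.

In the neural case they are nonzero multiples of $\Psi(s)$, $s\Psi'(s)$ and $\hat x_k\Psi'(s)$. A combination that annihilates $\mathcal V_N$ is a polynomial in $s$ on $(-1,1)$, and by analyticity on $\mathbb R$. It tends to zero as $s\to-\infty$, so it vanishes. Letting $s\to+\infty$ removes the coefficient of $\Psi$, and dividing by $\Psi'$ removes the others.

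The same argument shows that $\Psi'$, $\Psi''$ and $(s\Psi')'$ are linearly independent. In the fuzzy case, $\partial_{s_1}\cdots\partial_{s_r}$ maps the parameter derivatives to nonzero multiples of distinct tensor products of these three functions. This proves independence on $\mathcal V_F$.

The neural case of (2) follows from Lemma 7, applied to $\Psi(\sigma t)$, $t\Psi'(\sigma t)$ and $\Psi'(\sigma t)$. Factors $\hat x_k$ are absorbed into $b$. In the fuzzy case the integrals are sums of products, and the $k$th factor is $O(e^{-|d_k|/4})$ because $\int a_k'=0$.

The first bound in (3) is immediate. A component of a neural measurement is the $L^2(I)$ inner product with $\lambda\varphi(\lambda x_1-n\cdot\hat x,x')$, for some $\varphi\in\mathcal V_N$. By Lemma 7, two such functions at sites $n,n'$ have inner product $O(\lambda(1+|n-n'|)^{-r-1})$. Their Gram matrix has absolute row sums $O(\lambda)$, hence norm $O(\lambda)$. This proves the second bound. ■

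Consider now networks

$$
g=\beta_0+\sum_{j=1}^qU_{n_j,\theta_j},\qquad 0\le\beta_0\le\tfrac14,\quad |\theta_j-\theta^0|_\infty\le\rho, \tag{4}
$$

with $l$ neural sites followed by $m$ fuzzy sites. If $\lambda=\Delta/(4r)\ge16$ and $\rho\le1/(4r)$, then $\sum|\beta_j|\le q$ and $|w_j|_1\le\Delta$ for every unit. Thus $g$ is a normalized network.

Collect the neural $\theta_j$ in $\Theta^N$ and the fuzzy ones in $\Theta^F$. For $\Theta=(\Theta^N,\Theta^F)$, put

$$\|\Theta\|_*=\kappa^{-1/2}|\Theta^N|+q^{-1/2}|\Theta^F|,\qquad\kappa=\min(q,\lambda).$$

**Proposition 9.** *There are constants $\rho$ and $C_0$ with the following property. If $\Delta\ge C_0q^{1/r}$ and $\lambda=\Delta/(4r)$, there are sets of sites $Z_1,\dots,Z_q$, each with at least $c\Delta^r/q$ elements, such that any two networks $g,\tilde g$ of the form (4) with $n_j,\tilde n_j\in Z_j$ satisfy:*

- *α) If their sites differ, then $\|g-\tilde g\|\ge c$.*
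- *β) If their sites agree, then $\|g-\tilde g\|\ge c\|\Theta-\tilde\Theta\|_*$.*
- *γ) If they differ only in $\beta_0,\dots,\beta_l$, then*
$$\|g-\tilde g\|\ge cq^{-1/(2r)}\Big(\sum_{j=1}^l(\beta_j-\tilde\beta_j)^2\Big)^{1/2}.$$

**Proof.** *The fine scale.* First take any distinct sites in $\tau\mathbb Z^r$, where $\tau$ is a large integer constant.

Neural measurements are supported in $\{x_1\le3/8\}$. There the fuzzy units and their parameter derivatives are $O(e^{-c\lambda})$. Fuzzy measurements are supported in $\{x_1\ge11/16\}$. There the neural units and their parameter derivatives are constant up to $O(e^{-c\lambda})$.

The Jacobian of $\Theta\mapsto(\Lambda_{n_j}g)_j$ therefore has the form $\mathrm{Id}+E+E'$. The matrix $E'$ links different kinds and has entries $O(e^{-c\lambda})$. The matrix $E$ links only equal kinds. By Lemma 8, its absolute row and column sums are at most $C\rho+C\tau^{-r-1}$.

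Choose $\rho$ and $\tau$ so that these sums are at most $1/4$. By Schur's test, $E$ has operator norm at most $1/4$ for $\|\cdot\|_*$. The norm of $E'$ is $O(q^{3/2}e^{-c\lambda})$. For large $C_0$ this is also at most $1/4$, since $\lambda$ is then large and $q\le\lambda^r$. Integrating along a segment and using (3), we obtain

$$\tfrac12\|\Theta-\tilde\Theta\|_*\le\big\|(\Lambda_{n_j}(g-\tilde g))_j\big\|_*\le C\|g-\tilde g\|.$$

This proves β).

Since $K$ is linear in $\beta$ and $K'(\theta^0)=\mathrm{Id}$, we have $|K(\theta^0)|=1/2$. With the constants suitably chosen, the same estimates give $|\Lambda_ng|\ge1/3$ at occupied lattice sites and $|\Lambda_ng|\le1/6$ at unoccupied ones. Networks with different sets of sites are therefore at distance at least $c$.

*The coarse scale.* Choose a scalar $\varphi^0\in\mathcal V_N$ with $\iint1_{\{s>0\}}\varphi^0=1$, and put

$$K^0(\sigma,d)=\iint\Psi(\sigma(s-d\cdot\hat x))\varphi^0(s,x')\,ds\,dx'.$$

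By dominated convergence, there are $\sigma_0\ge1$ and $\rho_0\in(0,1/4)$ such that $|K^0-1|\le1/4$ for $\sigma\ge\sigma_0$ and $|d|_\infty\le2\rho_0$. Lemma 7 gives $|K^0|\le C(1+|d|)^{-r-1}$, uniformly in $\sigma\ge1$.

Fix a large integer $\tau_0$. For a suitable $\lambda_0=Cq^{1/r}\ge16$, there are distinct points $\nu_j\in\tau_0\mathbb Z^r$ such that the cube $Q_j=\nu_j+[-\rho_0,\rho_0]^r$ lies in $\lambda_0P_N$ for $j\le l$ and in $\lambda_0P_F$ for $j>l$. Define

$$Z_j=\tau\mathbb Z^r\cap(\lambda/\lambda_0)Q_j.$$

For large $C_0$, each of these sets has at least $c(\lambda/\lambda_0)^r\ge c\Delta^r/q$ points. They are disjoint, so α) follows.

Without its output weight, the $j$th neural unit can be rewritten as

$$\Psi\big(\sigma_j'(\lambda_0x_1-(\nu_j+d_j')\cdot\hat x)\big).$$

For large $C_0$ we have $\sigma_j'=\sigma_j\lambda/\lambda_0\ge\sigma_0$ and $|d_j'|_\infty\le2\rho_0$. Measure these units at the sites $\nu_i$, $i\le l$, using $\varphi^0$ and $\lambda_0$. The resulting matrix is $\big(K^0(\sigma_j',d_j'+\nu_j-\nu_i)\big)_{ij}$. By Schur's test, it differs from the identity by at most $1/4+C\tau_0^{-r-1}\le1/2$ in operator norm.

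The proof of (3) applies to these measurements too. In the situation of γ), it gives $\sum_{j=1}^l(\beta_j-\tilde\beta_j)^2\le C\lambda_0\|g-\tilde g\|^2$, as required. ■

### 3.3 The Entropy Formula

Put

$$
\Gamma=\frac{r-1}{2r}\log q+\frac{r+1}{2}\log\Big(1+\frac q\Delta\Big),\qquad
\Phi=D\log\frac{\Delta}{q\varepsilon}+q\log\frac{\Delta^r}{q}+l\,\Gamma.
$$

**Theorem 10.** *For each $r\ge2$ there are constants $C_0\ge16$ and $C$ such that, for all $l,m\ge0$ with $q=l+m\ge1$ and all*

$$\Delta\ge C_0q^{1/r},\qquad0<\varepsilon\le\frac{\Delta}{C_0q}, \tag{5}$$

*we have:*

- *α) $H_\varepsilon(l,m,\Delta)\ge\Phi-Cq$.*
- *β) $H_\varepsilon(l,m,\Delta)\le\Phi+Cq\log\log(q\Delta)$.*

**Proof of α).** We work with normalized networks, so that $\eta\le1/C_0$. A maximal subset of $[-\rho,\rho]^k$ with Euclidean distances greater than $t$ is a $t$-net. Comparing volumes shows that it has at least

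$$(c\sqrt k/t)^k \tag{6}$$

points. For $k\le Cq$, the logarithm of this number is at least $k\log(\sqrt q/t)-Cq$.

In (4), make the following choices independently. For the three middle rows use (6), with a sufficiently large constant in $t$.

| Parameters | Separation $t$ | Logarithm of the number of choices, up to a loss $O(q)$ |
|---|---|---|
| Sites $n_j\in Z_j$ | all choices | $q\log(\Delta^r/q)$ |
| Neural $(\sigma_j,d_j)$ | $C\eta\sqrt\kappa$ | $(r+1)l\,[\log(1/\eta)+\frac12\log(q/\kappa)]$ |
| Fuzzy $\theta_j$ | $C\eta\sqrt q$ | $(2r+1)m\log(1/\eta)$ |
| Neural $\beta_j$ | $C\eta q^{1/(2r)}$ | $l\,[\log(1/\eta)+\frac{r-1}{2r}\log q]$ |
| $\beta_0$ | $3\eta$ | $\log(1/\eta)$ |

Two different choices give functions at distance greater than $2\eta$. To see this, take the first row in which they differ. For row 1 use Proposition 9 α), enlarging $C_0$ if necessary. For rows 2 and 3 use β), and for row 4 use γ). Row 5 is immediate.

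Since $q/\kappa\ge(1+q/\Delta)/2$, the last column adds up to at least $\Phi-Cq$. ■

**Proof of β).** We assign a code to every normalized network, so that networks with equal codes are at distance at most $2\eta$. Let $L=\log(q\Delta)$. Use the grid $X$ with $J=\lceil C_1L\rceil$, where $C_1$ is large. Then put

$$h=c_1\eta L^{-2r-1},$$

where $c_1$ is small. The *level* $T_j$ of unit $j$ is the least power of two that is at least $\max(1,|\beta_j|,|w_j|_1/\Delta)$. The weight restrictions give

$$\sum_jT_j\le8q,\qquad\text{hence}\qquad\prod_jT_j\le8^q. \tag{7}$$

*Step 1: neural inner weights.* Write the affine function $w_j$ of neural unit $j$ as in (1), with a chart $\chi_j$ of size $T_j\Delta$ and coordinates $u_j$. Choose $Y$ by Lemma 5 and put $A_j=A_{\chi_j}(Y)$. Recording $Y$ costs at most $(q/L)\log(|X|+1)=O(q)$ bits.

We use randomized rounding (Raghavan and Thompson, 1987). Independently round each coordinate of $(T_j/h)A_j^{1/2}u_j$ to an adjacent integer, preserving its expectation. This produces

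$$u_j^*=u_j+e_j\in(h/T_j)A_j^{-1/2}\mathbb Z^{r+1}$$

with

$$\mathbb Ee_j=0,\qquad|e_j|\le Ch/T_j\le\tfrac12,\qquad|e_j\cdot v_{\chi_j}(x)|\le Ch\gamma_j(x)/T_j.$$

Let $w_j^*$ be the corresponding affine function. By (1), all values between $w_j(x)$ and $w_j^*(x)$ have modulus at least $|z_{\chi_j}(x)|/2-C$. Also $|\Psi'(t)|,|\Psi''(t)|\le e^{-|t|}$. By Taylor's formula, $\beta_j[\Psi(w_j(x))-\Psi(w_j^*(x))]$ is thus the sum of a centred variable bounded by $Ch\gamma_j(x)$ and a remainder bounded by $Ch^2\gamma_j(x)^2$.

The centred variables are independent for different $j$. Hoeffding's inequality, Lemma 5 and a union bound over $X$ provide a rounding for which

$$R_1=\sum_{j=1}^l\beta_j[\Psi(w_j)-\Psi(w_j^*)]$$

satisfies $|R_1|\le ChL^{3/2}+Ch^2L^2\le\eta/8$ on $X$. Fix this rounding.

*Step 2: neural output weights.* Round each neural $\beta_j$ towards zero to a multiple $\beta_j^*$ of $hq^{-(r-1)/(2r)}$. Then

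$$R_2=\sum_{j=1}^l(\beta_j-\beta_j^*)\Psi(w_j^*)\in hq^{(r+1)/(2r)}\mathcal B_N.$$

By Lemma 3, we can record $R_2$ within $\eta/8$ on $X$ using $CJq(h/\eta)^{2r/(r+1)}=O(q)$ bits.

*Step 3: fuzzy units.* Represent each factor of unit $j$ in a one-variable chart of size $T_j\Delta$. Round its two coordinates towards zero to multiples of $h/T_j$. Round $\beta_j$ towards zero to a multiple of $h$.

For a function on $[0,1]$, put $V(f)=|f(0)|+\operatorname{Var}f$. Each factor $\Psi(w)$ has $V\le2$. Its derivatives with respect to the two chart coordinates have $V\le C$. Indeed, if $s=0$, they are $\Psi'(w)$ and $x\Psi'(w)$. If $s\ne0$, they are $\Psi'(w)$ and $(w-u_1)\Psi'(w)/(1+u_0)$. In both cases $w$ is monotone, and $\Psi'(t)$ and $t\Psi'(t)$ have bounded variation on $\mathbb R$. Rounding therefore changes a factor by a function with $V\le Ch/T_j$.

On $X$, a product $\prod_kf_k(x_k)$ belongs to $\big(\prod_kV(f_k)\big)\mathcal B_F$. Replacing the factors one at a time shows that the total fuzzy rounding error $R_3$ lies in $Cqh\,\mathcal B_F$. By Lemma 3, we can record it within $\eta/8$ on $X$ using $CJ^{2r+1}qh/\eta=O(q)$ bits.

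Finally, record $\beta_0$ within $h$, using $\log(3q/h)$ bits.

*Step 4: counting the rounded units.* Call the level, the charts and the rounded parameters of a unit its *letter*. We record only the multisets of neural and fuzzy letters.

The lattice in Step 1 has cells of diameter at most 1 and volume $(h/T)^{r+1}/\sqrt{\det A_\chi(Y)}$. It therefore has at most $C(T/h)^{r+1}\sqrt{\det A_\chi(Y)}$ points in $[-3,3]^{r+1}$. Sum this over the charts by Lemma 6, and multiply by the number of values of $\beta_j^*$. For fuzzy units, count the choices in Step 3. For given $Y$, we obtain at most $M_NT^{3r+1}$ neural and $M_FT^{3r+1}$ fuzzy letters of level $T\le8q$, where

$$M_N=CL\,\Delta^r2^\Gamma h^{-r-2},\qquad M_F=CL^r\Delta^rh^{-2r-1}.$$

Both numbers are at least $q$.

Let $M$ be one of them, and give each corresponding letter of level $T$ the weight $\xi=qT^{-3r-2}/(2M)\le1/2$. These weights add up to at most $q$. Give a multiset the product of the weights of its letters. The total weight of all multisets is then $\prod(1-\xi)^{-1}\le e^{2q}$.

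By (7), each multiset of $k\le q$ letters that occurs has weight at least $(q/(2M))^k8^{-(3r+2)q}$. There are thus at most $C^q(M/q)^k$ of them. The logarithm of the total number of codes is at most

$$l\log\frac{M_N}{q}+m\log\frac{M_F}{q}+\log\frac{3q}{h}+Cq\le\Phi+Cq\log L.$$

*Step 5: from the grid to the cube.* The code determines a network within $\eta/2$ on $X$. Two networks with equal codes hence differ by at most $\eta$ there.

After permuting units, their original weights differ by at most $C\Delta h\le C\Delta\eta$ in each coordinate. On the convex parameter set, the mixed derivatives with respect to one input and one weight are $O(q^2\Delta)$. The difference of the two networks therefore has Lipschitz constant at most $C(q\Delta)^3\eta$, with $C$ independent of $C_1$. For large $C_1$, it is bounded by $2\eta$ on all of $I$. ■

### 3.4 Small Weights and Coarse Accuracies

The same tools give estimates outside (5). For pure NNs, the linear independence behind part α) below is known (Fukumizu, 1996).

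**Theorem 11.** *Let $r\ge2$.*

- *α) For fixed $l,m$ and every fixed $\Delta>0$,*
$$H_\varepsilon(l,m,\Delta)=D\log(1/\varepsilon)+O_{r,q,\Delta}(1)\qquad(\varepsilon\to0).$$
- *β) For $\Delta\ge1$ and $0<\delta=\varepsilon/\Delta\le1/4$, put*
$$\Omega=\min\Big\{(q\Delta)^{r/(r+1)},\ \min(l,\delta^{-2r/(r+1)})+\min(m,\delta^{-1})\Big\}.$$
*Then $c\,\Omega\le H_\varepsilon(l,m,\Delta)\le C\,\Omega\log^{2r+1}(q\Delta/\delta)$.*

**Proof of α).** The set is a Lipschitz image of a bounded subset of $\mathbb R^D$, which gives the upper bound.

The Gram determinant in $L^2(I)$ of the $D$ parameter derivatives of $g$ is real analytic on $\mathbb R^D$. It is not identically zero, because the Jacobian in the proof of Proposition 9 is invertible and the measurements annihilate constants. It is therefore nonzero at some interior point of the parameter set for the given $\Delta$. The parametrization is bi-Lipschitz near that point, which gives the lower bound.

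**Proof of β).** The functions $g/\Delta$ have Lipschitz constant $O(q\Delta)$. It suffices to approximate them within $c\delta$ on a grid $X$ with $J$ of order $\log(q\Delta/\delta)$.

Direct rounding costs $O(J)$ bits per unit and $O(J)$ bits for $\beta_0$. Alternatively, Lemma 3 encodes the neural part with $O(J\delta^{-2r/(r+1)})$ bits and the fuzzy part with $O(J^{2r+1}/\delta)$ bits. This gives the upper bound for the second entry of $\Omega$.

For the first entry, put $s=(q\Delta)^{1/(r+1)}$. At most $2s^r$ units have $|w_j|_1>s$, and we round these directly. The sum of the others, divided by $\Delta$, is holomorphic and bounded by 1 where all $|\operatorname{Im}x_k|\le1/s$. Cover $I$ by $O(s^r)$ cubes of side $1/s$. By Cauchy's estimates, on each cube it suffices to record $O(J^r)$ rescaled Taylor coefficients with $O(J)$ bits each. The total cost is $O(s^rJ^{r+1})$.

For the lower bound, the constants $\pm\Delta$ give $H_\varepsilon\ge1$, so we may assume that $\Omega$ is large. One of the two summands in its definition is at least $\Omega/2$. Use only $k=\lfloor c_2\Omega\rfloor$ units of that kind, with $c_2$ small.

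Apply Proposition 9 to these $k$ units, with weight bound $C_0k^{1/r}$. Their total inner norm is at most $C_0k^{1+1/r}\le q\Delta$. After multiplication by $\Delta/k$, the networks (4) thus lie in $G(l,m,\Delta)$. Here $\eta=k\delta$.

By (6) and Proposition 9 β), the fuzzy case gives at least $(c/(k\delta))^{(2r+1)k}$ functions at mutual distances greater than $2\varepsilon$. By γ), the neural case gives at least $(ck^{-(r+1)/(2r)}/\delta)^k$. For small $c_2$, the relevant number is at least $2^k$. ■

Neither power of $q$ in (5) can be relaxed. Consider the following two cases.

- Take $\Delta=q^a$ with $0\le a<1/r$, and $\varepsilon=\Delta/q^2$.
- Take $l=0$, $\Delta=q$ and $\varepsilon=\Delta q^{b-1}$ with $0<b<(r-1)/(2r+1)$.

In both cases $\Phi$ has order $q\log q$, whereas Theorem 11 β) gives $H_\varepsilon=o(q)$.

## 4 Comparing Hybrid and Neural Networks

We now compare the two models, first at equal numbers of units and then at equal numbers of parameters. Define

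$$
\varepsilon_*=\Delta\,q^{-1-\frac1{2r}}\Big(1+\frac q\Delta\Big)^{-\frac{r+1}{2(r-1)}}.
$$

**Theorem 12.** *Let $r\ge2$ and $m\ge1$, and assume (5).*

- *α) We have*
$$H_\varepsilon(l,m,\Delta)-H_\varepsilon(q,0,\Delta)=(r-1)m\log\frac{\varepsilon_*}{\varepsilon}+O\big(q\log\log(q\Delta)\big).$$
*In particular, put $\omega=(\log(q\Delta))^{Cq/m}$ with $C$ sufficiently large. The NFN has strictly larger entropy if $\varepsilon\le\varepsilon_*/\omega$, and strictly smaller entropy if $\varepsilon\ge\omega\varepsilon_*$.*
- *β) Suppose that $q'=q+(r-1)m/(r+2)$ is an integer, so that an NN with $q'$ units also has $D$ parameters. If (5) holds for $q'$, then*
$$H_\varepsilon(q',0,\Delta)-H_\varepsilon(l,m,\Delta)=\frac{m}{r+2}\Big[(r-1)\log\frac{\Delta^r}{q}+(2r+1)\Gamma\Big]+O\big(q\log\log(q\Delta)\big).$$
*This difference is at least $\frac m4\log q-Cq\log\log(q\Delta)$.*

**Proof.** In α), the two values of $\Phi$ differ by

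$$(r-1)m\log\frac{\Delta}{q\varepsilon}-m\Gamma=(r-1)m\log\frac{\varepsilon_*}{\varepsilon},$$

and Theorem 10 applies.

In β), we have $q\le q'\le2q$. Replacing $q'$ by $q$ inside the logarithms therefore changes $\Phi$ by $O(q)$. The terms containing $\varepsilon$ cancel, leaving $(q'-q)\log(\Delta^r/q)+(q'-l)\Gamma$, which is the stated main term. Finally, $\Delta^r\ge q$ and $\Gamma\ge\frac14\log q$. ■

Suppose that $m\ge\mu q$ and $\Delta\le q^a$ for fixed $\mu,a>0$. Then $\omega$ is at most a power of $\log q$. For large $q$, both cases of α) occur within (5), and the difference in β) is positive.

For example, take $l=m$, $\Delta=q$ and $\varepsilon=1/C_0$. The entropy of the NN with $q$ units exceeds that of the NFN by

$$\Big(\frac{r-1}{4r}+o(1)\Big)q\log q.$$

This contradicts Wegmann's Theorem 38. Its conclusion does hold for sufficiently small $\varepsilon$, and then no lower bound on $\Delta$ is needed. By Theorem 11 α), for fixed $l$, $m\ge1$ and $\Delta>0$, the advantage of the NFN is $(r-1)m\log(1/\varepsilon)+O_{r,q,\Delta}(1)$.

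The lower bounds of his Theorem 37 also fail. For fixed $q$ they grow like $D\log(\Delta/\varepsilon)+D\log\Delta$. Theorem 10 shows that the correct second term is $rq\log\Delta$, and $rq<D$.

## 5 Summary and Conclusion

In the range (5), we have determined the covering number of a hybrid network up to a polylogarithmic factor per unit. For large networks with a fixed positive share of fuzzy units and polynomially bounded weights, this locates the accuracy at which the hybrid overtakes a neural network of equal width. In the same setting, its advantage comes from its additional parameters: at equal parameter count, the neural network has the larger entropy. These statements concern the size of the model sets, not their fit to a particular target function.

Three questions remain open. We have not closed the gap between the errors $O(q)$ and $O(q\log\log(q\Delta))$, and we have not tracked the dependence on $r$. Outside (5), our estimates for growing networks are sharp only up to logarithmic factors, so they do not locate a crossover there.
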